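# Sparse Regression with Arbitrary Errors Reduces to Gaussian Regression at the Fisher Information Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse composite quantile regression was developed as an efficient substitute for sparse least squares when the error distribution is unknown. Its theory, like that of other robust methods, has been built one estimator at a time. In this paper, we show that under a Gaussian design a single transformation of the data carries over the theory for normal errors. First, we construct a polynomial-time map that turns a sample with an arbitrary unknown error distribution $F$ into a sample that is asymptotically indistinguishable, in total variation, from one with normal errors. The map preserves the coefficients, the design distribution and all but a vanishing fraction of the sample size. The new error variance tends to the inverse Fisher information of $F$. No density or moment is assumed, and the only growth condition is $s\log(ep/s)=o(n)$. Second, we prove that neither the variance nor the growth condition can be improved, and that the analogous statement for fixed designs is false. Third, we obtain an information criterion that is selection consistent under growing sparsity and ultrahigh dimensionality, down to the optimal signal constant.

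## I. Introduction

Most of what is known about sparse linear models concerns least squares (LS) with normal errors. Under other errors, LS can be very inefficient. If the error distribution $F$ has Fisher information $\mathcal I(F)$, classical theory says that the relevant noise level is $1/\mathcal I(F)$, which can be far below the variance. For the mixture $\frac12N(-3,1)+\frac12N(3,1)$, the variance is 10 while $1/\mathcal I(F)$ is close to 1. For the Cauchy distribution, the variance is infinite while $1/\mathcal I(F)=2$.

Composite quantile regression (CQR, [1]) recovers part of this gain without knowledge of $F$. Gu and Zou [2] extended it to $p$ covariates with $\log p$ a power of the sample size $n$. They proved counterparts of three LS results: a lasso error bound, an oracle property, and the consistency of an information criterion. Each required its own analysis of the nonsmooth loss. The second needs the sparsity $s$ to be $O(\sqrt n)$, and the third needs $s=O(1)$. They also observed that the optimal combination of quantiles in [3], which approaches the Cramér–Rao bound, is hard to regularize.

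Related work on quantile and rank regression [4]–[7] likewise treats one estimator at a time. So does the literature on adaptation to $F$, from the fixed-dimension theory of [8] to optimal convex losses [9] and finite-sample rates under shape constraints [10]. This raises a more basic question. Can everything that is achievable with $N(0,1/\mathcal I(F))$ errors be achieved with errors from an unknown $F$?

Such a statement is a comparison of experiments in the sense of Le Cam. In nonparametric regression, it is known for a given regular $F$ [11]. For unknown $F$, local medians give a reduction at the efficiency of the median [12]. Both results use the smoothness of the regression function, which has no counterpart in a sparse linear model. The entrywise reductions of [13] need a known $F$ and inflate the variance by a logarithmic factor. For Gaussian designs, it has long been known that a nonlinear response behaves like a linear one with extra noise [14]. This has been proved for the estimation error of the generalized lasso [15], [16], which is a statement about particular estimators. We know of no earlier reduction of the whole high-dimensional experiment for an unknown $F$.

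The contributions of this article are threefold. Firstly, we answer the question affirmatively for Gaussian designs with unknown covariance and for every $F$, whenever $s\log(ep/s)=o(n)$. The key is a total variation bound that does not involve the dimension and holds for each fixed error vector. Secondly, we determine the limits of such a reduction. No variance below $1/\mathcal I(F)$ is attainable. When $p/n\to\infty$ and $F$ is nonnormal with finite Fisher information, the variance $1/\mathcal I(F)$ is attainable if and only if $s\log(ep/s)=o(n)$. For a fixed orthogonal design with Cauchy errors, no finite variance is attainable. Lastly, we apply the reduction to tuning parameter calibration.

Section II describes the transformation, and Section III gives its properties and limits. Section IV treats the information criterion, and Section V contains a discussion. All proofs are in Section VI.

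## II. Gaussianization by Composite Quantile Scores

Consider the linear model
$$y_i=\mathbf x_i^{\mathrm T}\beta^*+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with response vector $\mathbf y$ and design matrix $\mathbf X$. Any intercept is absorbed in the errors. We use two conditions.

**(C0)** The $\mathbf x_i$ are i.i.d. $N_p(0,\Sigma)$. The $\varepsilon_i$ are i.i.d. from a fixed distribution $F$ and independent of $\mathbf X$.

**(C1)** The parameter $\theta=(\beta^*,\Sigma)$ lies in the set $\Theta_n$ defined by $\|\beta^*\|_0\le s$, $\max_j\Sigma_{jj}\le1$ and $\Lambda_{\min}(\Sigma)\ge\kappa$. Here $1\le s\le p$, and $\kappa\in(0,1]$ is a constant.

Write $\|\cdot\|$ for the Euclidean norm, $\|\Delta\|_\Sigma^2=\Delta^{\mathrm T}\Sigma\Delta$, and $\mathrm{TV}$ for total variation distance. The standard normal density and distribution function are $\phi$ and $\Phi$. Functions are applied to vectors componentwise. Let $G^m_{\theta,\sigma}$ be the law of $m$ observations from (1) with $N(0,\sigma^2)$ errors.

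Set $\mathcal I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $\mathcal I(F)=\infty$ otherwise, with $1/\infty=0$. By [17, Theorem 4.2] and optimization over the scale of $\psi$,
$$\mathcal I(F)=\sup_{\psi\in C_c^1(\mathbb R)}\mathbb E\{2\psi'(\varepsilon)-\psi(\varepsilon)^2\}. \tag{2}$$

**Definition 1.** Let $T_n$ be randomized maps from $n$ observations to $m$ observations, where $m/n\to1$. They *Gaussianize $F$ at variance $\sigma_0^2$* if there are $e_n\to0$ and probability measures $\pi_{n,\theta}$ on $\{\sigma>0:|\sigma-\sigma_0|\le e_n\}$ such that
$$\sup_{\theta\in\Theta_n}\mathrm{TV}\Big(\mathrm{Law}\{T_n(\mathbf X,\mathbf y)\},\ \int G^m_{\theta,\sigma}\,\pi_{n,\theta}(d\sigma)\Big)\to0 .$$

The basic transformation takes $m$ observations, a pilot estimate $b$ and a score function $\psi$. Let $\mathbf r=\mathbf y-\mathbf Xb$ and $\hat c=m^{-1}\sum_i\psi'(r_i)$. Independently of the data and of each other, draw a chi variable $\chi$ with $m$ degrees of freedom and a Haar distributed $m\times m$ orthogonal matrix $\mathbf O$. Define
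$$\mathbf y^\circ=\mathbf Xb+\frac{\chi}{\sqrt m}\,\frac{\psi(\mathbf r)}{\hat c},\qquad(\tilde{\mathbf X},\tilde{\mathbf y})=(\mathbf O\mathbf X,\mathbf O\mathbf y^\circ), \tag{3}$$
with $\mathbf y^\circ=\mathbf Xb$ if $\hat c\le0$. Apart from the factor $\chi/\sqrt m$, the vector $\mathbf y^\circ$ consists of the classical pseudo-observations of robust regression [17]. These were used for sparse quantile regression in [18]. Orthogonal mixing was used in [19] to make channel noise approximately normal at its original variance.

For an integer $H$, we choose the score from
$$\Psi_H=\Big\{z\mapsto\sum_{|k|\le H^4}w_k\,\Phi\big(H(z-k/H^3)\big):\ \sum_k|w_k|\le H\Big\}.$$
Up to an additive constant, these are derivatives of smoothed and weighted composite check losses. The weights may be negative, because the loss is never minimized over $\beta$. This allows full efficiency when $F$ is not log-concave. We fit the weights by the criterion of Cox [20], now called score matching (see [9]).

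**Algorithm 1.** Put $\delta=\{s\log(ep/s)/n\}^{1/12}$, $N=\lceil\delta^6n\rceil$, $H=\lceil\delta^{-1/10}\rceil$ and $m=n-3N$.

1. From the first $2N$ observations, compute
$$b\in\arg\min_\beta\ \frac1N\sum_{i=1}^N\big|y_{2i}-y_{2i-1}-(\mathbf x_{2i}-\mathbf x_{2i-1})^{\mathrm T}\beta\big|+\frac{\delta^2}{\sqrt s}\|\beta\|_1 .$$
2. Form the residuals $r_i=y_i-\mathbf x_i^{\mathrm T}b$ of the next $N$ observations. Let $\hat\psi_0$ maximize $\sum_i\{2\psi'(r_i)-\psi(r_i)^2\}$ over $\Psi_H$. Set $\hat\psi=\hat\psi_0+1/H$ if $\sum_i\hat\psi_0(r_i)\ge0$, and $\hat\psi=\hat\psi_0-1/H$ otherwise.
3. Apply (3) with $b$ and $\hat\psi$ to the last $m$ observations.

The algorithm needs one linear program, one convex quadratic program and one random rotation. It uses the upper bound $s$, but not $F$, $\Sigma$ or $\kappa$. The exponents are chosen to keep the proofs short.

## III. Analysis of the Gaussianization

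### A. A nonasymptotic bound

In the first result, the errors are arbitrary fixed numbers, and $p$, $\beta^*$ and $\Sigma$ are unrestricted.

**Theorem 1.** *Let $\mathbf X$ have $m\ge3$ i.i.d. $N_p(0,\Sigma)$ rows and let $\mathbf y=\mathbf X\beta^*+\varepsilon$. Fix $\varepsilon\in\mathbb R^m$, $b\in\mathbb R^p$ and $\psi\in C^2(\mathbb R)$ with $|\psi'|\le L_1$ and $|\psi''|\le L_2$. Suppose that*
$$\nu=\Big\{\frac1m\sum_i\psi(\varepsilon_i)^2\Big\}^{1/2}>0,\qquad c=\frac1m\sum_i\psi'(\varepsilon_i)>0,$$
*and that*
$$\eta=\frac{\|b-\beta^*\|_\Sigma}{c}\Big(\frac{L_1^2}{\nu}+L_2\Big)\le\frac18 .$$
*Then there is a number $\sigma>0$ with $|\sigma c/\nu-1|\le C\eta$ such that the output of (3) satisfies*
$$\mathrm{TV}\big(\mathrm{Law}(\tilde{\mathbf X},\tilde{\mathbf y}),\,G^m_{\theta,\sigma}\big)\le C(\eta+m^{-1/2}),$$
*where $C$ is an absolute constant.*

**Remark 1.** Write $t=\|b-\beta^*\|_\Sigma$. A Taylor expansion of the pseudo-observations leaves a remainder of norm about $\sqrt m\,t^2$. With a lasso pilot, bounding it directly would require $s\log p=o(\sqrt n)$. Theorem 1 needs only $t\to0$. After rotation, the remainder acts as a little extra noise in every direction except one, and division by $\hat c$ removes the bias in that direction. By conditioning, the theorem also covers dependent or non-identically distributed errors that are independent of the design.

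### B. Arbitrary error distributions

**Theorem 2.** *Under (C0) and (C1), suppose that $s\log(ep/s)=o(n)$. Then Algorithm 1 Gaussianizes every distribution $F$ on $\mathbb R$ at variance $1/\mathcal I(F)$.*

The next statement follows at once from the definition of total variation.

**Corollary 1.** *In the setting of Theorem 2, let $\sigma_0^2=1/\mathcal I(F)$. There is a sequence $e_n\to0$ such that, for every procedure $D$, every loss $L$ with values in $[0,1]$ and every $\theta\in\Theta_n$,*
$$\mathbb E\,L\{D(\tilde{\mathbf X},\tilde{\mathbf y}),\theta\}\le\sup_{\sigma>0,\ |\sigma-\sigma_0|\le e_n}\int L(D,\theta)\,dG^m_{\theta,\sigma}+e_n .$$

**Remark 2.** Any guarantee for normal errors that holds with probability tending to one, uniformly over $\sigma$ near $\sigma_0$, therefore holds with the same constants under $F$. Asymptotic coverage, power and false discovery rates transfer in the same way. The procedure may be nonconvex, greedy or Bayesian. If it depends on the data only through $\mathbf X^{\mathrm T}\mathbf X$, $\mathbf X^{\mathrm T}\mathbf y$ and $\mathbf y^{\mathrm T}\mathbf y$, as penalized LS does, the rotation can be omitted. One then simply runs existing software on $(\mathbf X,\mathbf y^\circ)$.

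**Remark 3.** Sparsity enters only through step 1. The proof applies to any parameter set and any pilot, computed from $o(n)$ observations, for which $\Pr(\|b-\beta^*\|_\Sigma>\delta)\to0$ uniformly. It suffices that $\delta\to0$ and $\delta^{-2}\le N=o(n)$. We use pairwise differences in step 1 because they make the pilot work for every $F$.

### C. Limits of Gaussianization

The following converse results hold even if the maps may depend on $F$.

**Theorem 3.** *Assume (C0), (C1) and $\mathcal I(F)<\infty$.*

*(a) If $F$ can be Gaussianized at variance $\sigma_0^2$, then $\sigma_0^2\ge1/\mathcal I(F)$.*

*(b) If $F$ is not normal and $p/n\to\infty$, then $F$ can be Gaussianized at variance $1/\mathcal I(F)$ if and only if $s\log(ep/s)=o(n)$.*

The map (3) replaces the design by another matrix with the same distribution. This freedom is lost when the design is fixed, and the conclusion can then fail even for a perfectly conditioned design with $s=1$.

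**Theorem 4.** *Let $n$ run over the powers of two, and let $\mathbf X$ be a fixed $n\times n$ matrix with entries $\pm1$ and $\mathbf X^{\mathrm T}\mathbf X=n\mathbf I_n$. Let the errors be i.i.d. with a positive density whose logarithm is Lipschitz. Fix $\sigma_0\in(0,\infty)$, and let $\mathbf X_{[m]}$ consist of the first $m=n-o(n)$ rows. Then no randomized maps of $\mathbf y$ have output within total variation $o(1)$ of a mixture of the laws $N(\mathbf X_{[m]}\beta^*,\sigma^2\mathbf I_m)$ over $|\sigma-\sigma_0|\le e_n\to0$, uniformly over $\|\beta^*\|_0\le1$.*

Theorem 4 covers Cauchy, Student, Laplace and logistic errors. Returning to Gaussian designs, we note that in a smaller range of dimensions the reduction can also be reversed.

**Proposition 1.** *Let $F_1,F_2$ have equal Fisher information and positive $C^1$ densities whose scores $\ell_k=-f_k'/f_k$ are Lipschitz with $\int\ell_k^4\,dF_k<\infty$. Fix $b$ with $t=\|b-\beta^*\|_\Sigma\le1$. Under (C0), a randomized map depending only on $(b,F_1,F_2)$ takes $m$ observations with errors $F_1$ to within total variation $C(t+\sqrt m\,t^2)$ of $m$ observations with errors $F_2$. The constant $C$ depends only on $F_1$ and $F_2$.*

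**Remark 4.** Suppose that a pilot has the usual rate $t^2=O_P(s\log p/N)$ and that $s\log p=o(\sqrt n)$. The bound then vanishes for a suitable $N=o(n)$. In this range, lower bounds for normal errors also transfer to smooth $F$, up to the loss of $o(n)$ observations.

## IV. Tuning Parameter Calibration

We illustrate Corollary 1 with the problem of [2, Section IV]. Let $\mathscr A$ be the support of $\beta^*$ and let $\beta_{\min}=\min_{j\in\mathscr A}|\beta_j^*|$. Let $\mathrm{RSS}(A)$ be the residual sum of squares of $\mathbf y^\circ$ on the columns in $A$, computed on the last $m$ observations. For a fixed $\gamma>0$, consider the extended BIC of [21] in the form
$$\mathrm{BIC}(A)=m\log\mathrm{RSS}(A)+(2+\gamma)|A|\log p .$$

**Theorem 5.** *Under (C0) and (C1), suppose that $\log n=o(\log p)$, $s\log p=o(n)$ and*
$$\liminf_{n\to\infty}\frac{\kappa\,n\,\beta_{\min}^2}{\log p}>\frac{2+\gamma}{\mathcal I(F)} .$$
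*Then, with probability tending to one, $\mathscr A$ is the unique minimizer of $\mathrm{BIC}(A)$ over $|A|\le s$.*

*Conversely, let $\Sigma=\mathbf I_p$ and let $\beta^*$ have one nonzero entry. If $\limsup n\beta_{\min}^2/\log p<2/\mathcal I(F)$, no selector is consistent uniformly over the position of that entry, even when $F$ is known.*

**Remark 5.** Among the models of size at most $s$ on any solution path that contains $\mathscr A$, the criterion therefore picks $\mathscr A$. The criteria of [2] require bounded sparsity and a diverging penalty multiplier, and their logarithmic version also requires $\mathbb E|\varepsilon|<\infty$. None of these is needed here. On the other hand, the results of [2] hold for fixed designs and concern the check loss itself.

## V. Discussion

Under a Gaussian design, an unknown error distribution is asymptotically no harder than normal errors of variance $1/\mathcal I(F)$, for all decision problems with bounded loss at once. For nonnormal errors with finite Fisher information and $p/n\to\infty$, the reduction exists exactly when $s\log(ep/s)=o(n)$.

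Three limitations should be stated. The variance after transformation is unobserved and converges to $1/\mathcal I(F)$ at a rate that depends on $F$. Total variation does not preserve exponentially small error probabilities or unbounded losses. Finally, Theorem 4 excludes general fixed designs, but we do not know which non-Gaussian random designs admit a reduction.

## VI. Proofs

Constants $C$ may change from line to line. We write $\chi_m$ for the chi distribution, and "within" always refers to total variation.

Put $\Delta=\beta^*-b$ and $t=\|\Delta\|_\Sigma$. If $t>0$, let $\xi=\mathbf X\Delta/t$ and $d=\Sigma\Delta/t$. If $t=0$, let $d=0$ and let $\xi$ be an independent standard normal vector. In both cases
$$\xi\sim N(0,\mathbf I_m),\qquad\mathbf X\Delta=t\xi,\qquad\mathbf X=\xi d^{\mathrm T}+\mathbf X^\perp, \tag{4}$$
where $\mathbf X^\perp$ has i.i.d. centered normal rows and is independent of $\xi$.

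**Lemma 1.** *Let $w,w^*$ be random vectors in $\mathbb R^m$ such that each of $(\xi,w)$ and $(\xi,w^*)$ is independent of $\mathbf X^\perp$. Let $\mathbf O$ be an independent Haar matrix. The total variation distance between $(\mathbf O\mathbf X,\mathbf Ow)$ and $(\mathbf O\mathbf X,\mathbf Ow^*)$ is at most that between the $2\times2$ Gram matrices of $(\xi,w)$ and $(\xi,w^*)$.*

*Proof.* Given $(\mathbf O,\xi,w)$, the matrix $\mathbf O\mathbf X^\perp$ has the law of $\mathbf X^\perp$. It is therefore independent of $(\mathbf O\xi,\mathbf Ow)$. Two pairs of vectors with the same Gram matrix differ by an orthogonal map. Hence the conditional law of $(\mathbf O\xi,\mathbf Ow)$ given $(\xi,w)$ depends only on the Gram matrix. By (4), the two laws in the lemma arise from the two Gram matrices through the same Markov kernel. ∎

The next lemma combines Stein's equation with Gaussian integration by parts, as in [22]. We integrate along a vector field tangent to spheres, which gives a bound jointly with $\|\xi\|$.

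**Lemma 2.** *Let $m\ge3$, let $u$ be a unit vector, and let $A=A(\xi)$ be locally Lipschitz with $\mathbb E\|\nabla A-u\|^2\le\omega^2$. Then $(\|\xi\|,A)$ is within $4(\omega+m^{-1/2})$ of $\chi_m\otimes N(\mathbb EA,1)$.*

*Proof.* Assume $\mathbb EA=0$. It suffices to consider smooth test functions $h:\mathbb R\times(0,\infty)\to[0,1]$ with compact support. With $Z\sim N(0,1)$, let $g$ be the bounded solution of
$$\partial_1g(x,r)-xg(x,r)=h(x,r)-\mathbb Eh(Z,r).$$
It is smooth and vanishes for $r$ outside a compact subset of $(0,\infty)$. It satisfies $|g|\le\sqrt{\pi/2}$ and $|\partial_1g|\le2$ [23, Lemma 2.4].

Let $V=u-\langle u,\xi\rangle\xi/\|\xi\|^2$. Then $\|V\|\le1$, $\langle V,\xi\rangle=0$ and $\operatorname{div}V=-W$, where $W=(m-1)\langle u,\xi\rangle/\|\xi\|^2$. Evaluate $g$ and $\partial_1g$ at $(A,\|\xi\|)$. Since $V$ is orthogonal to $\nabla\|\xi\|$, integration by parts gives $\mathbb E[gW]=\mathbb E[\partial_1g\,\langle\nabla A,V\rangle]$. Therefore
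$$|\mathbb E[\partial_1g-Ag]|\le2\,\mathbb E|1-\langle\nabla A,V\rangle|+\sqrt{\pi/2}\;\mathbb E|W-A| .$$

The first expectation on the right is at most $1/m+\omega$. By the Gaussian Poincaré inequality, $\mathbb E|A-\langle u,\xi\rangle|\le\omega$. The norm and direction of $\xi$ are independent, so
$$\mathbb E(W-\langle u,\xi\rangle)^2=\frac1m\,\mathbb E\frac{(m-1-\|\xi\|^2)^2}{\|\xi\|^2}=\frac{2m-3}{m(m-2)}\le\frac3m .$$
These three bounds prove the lemma. ∎

***Proof of Theorem 1.*** Multiplying $\psi$ by a positive constant changes none of $\mathbf y^\circ$, $\eta$ and $\nu/c$. We may thus take $\nu=1$. Put $\rho=tL_1$. Since $c\le L_1$, we have $tc\le\rho\le\eta$. Define the following functions of $\xi$:
$$a=\psi(\varepsilon+t\xi),\qquad M=\max\{\|a\|,\sqrt m/2\},\qquad A=\frac{\langle\xi,a\rangle}{M},\qquad\Gamma=\frac{\sqrt m\,\hat c}{M}.$$
The Jacobian of $a$ is $\mathbf D=t\operatorname{diag}\psi'(\varepsilon+t\xi)$. Thus $a$ and $M$ are $\rho$-Lipschitz. Also $M(0)=\sqrt m$ and $\Gamma(0)=c$.

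*(i) Choice of $\sigma$.* We have $|\hat c|\le L_1$ and $\|\nabla\hat c\|\le tL_2/\sqrt m$. Hence
$$\|\nabla\Gamma\|\le\frac{2tL_2+4tL_1^2}{\sqrt m}\le\frac{4c\eta}{\sqrt m}.$$
This Lipschitz bound and the Poincaré inequality give
$$|\mathbb E\Gamma-c|\le4c\eta\le c/2,\qquad\operatorname{var}\Gamma\le16c^2\eta^2/m .$$
Set $v=1/\mathbb E\Gamma$, $\tau=t/v$ and $\sigma^2=v^2-t^2$. Then $\tau\le3\eta/2<1/4$, $|\sigma c-1|\le C\eta$, and
$$\mathbb E(v\Gamma-1)^2\le64\eta^2/m. \tag{5}$$

*(ii) The law of $(\|\xi\|,A)$.* Let $u=\psi(\varepsilon)/\sqrt m$, a unit vector. Almost everywhere,
$$\nabla A-u=\Big(\frac aM-u\Big)+\frac{\mathbf D\xi}{M}-\frac{A\nabla M}{M}.$$
The first term has norm at most $(\|a-\psi(\varepsilon)\|+|M-\sqrt m|)/M\le4\rho\|\xi\|/\sqrt m$. Since $|A|\le\|\xi\|$, each of the other two has norm at most $2\rho\|\xi\|/\sqrt m$. So $\mathbb E\|\nabla A-u\|^2\le64\rho^2$. Integration by parts gives
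$$\mathbb EA=\mathbb E\operatorname{div}(a/M)=t\sqrt m\,\mathbb E\Gamma-\mathbb E\frac{\langle a,\nabla M\rangle}{M^2}.$$
It follows that $|\mathbb EA-\tau\sqrt m|\le2\rho/\sqrt m$. By Lemma 2, $(\|\xi\|,A)$ is within $C(\eta+m^{-1/2})$ of $\chi_m\otimes N(\tau\sqrt m,1)$.

*(iii) The transformed data.* Let $w=\mathbf y^\circ-\mathbf Xb$. The Gram matrix of $(\xi,w)$ is a function of
$$S(w)=\big(\|\xi\|,\ \langle\xi,w\rangle/\|w\|,\ \|w\|/v\big),$$
where $0/0=0$. Consider the event $E=\{\|a\|\ge\sqrt m/2,\ |v\Gamma-1|\le1/2\}$. From $\|a\|\ge\sqrt m-\rho\|\xi\|$ and (5), we get $\Pr(E^c)\le C\eta^2$. On $E$,
$$S(w)=\big(\|\xi\|,\ A,\ \chi/(v\Gamma)\big).$$
Given $\xi$ in $E$, the last coordinate is within $C\sqrt m\,|v\Gamma-1|$ of $\chi_m$. This follows from Pinsker's inequality for $N(0,(v\Gamma)^{-2}\mathbf I_m)$ and $N(0,\mathbf I_m)$. By (5), the expected distance is at most $C\eta$. Together with (ii), this shows that $S(w)$ is within $C(\eta+m^{-1/2})$ of
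$$\Pi=\chi_m\otimes N(\tau\sqrt m,1)\otimes\chi_m .$$

*(iv) The normal model.* Let $w^*=t\xi+\sigma Z$, where $Z\sim N(0,\mathbf I_m)$ is independent of $\mathbf X$. Then $(\mathbf X,\mathbf Xb+w^*)$ has law $G^m_{\theta,\sigma}$, and so does its rotation by $\mathbf O$. We can write $\xi=\tau w^*/v+\sqrt{1-\tau^2}\,Z'$ with $Z'$ standard normal and independent of $w^*$. Thus $S(w^*)=(\|\xi\|,A^*,R)$, where
$$A^*=\tau R+\sqrt{1-\tau^2}\,Z_0,\qquad\|\xi\|^2=A^{*2}+(1-\tau^2)Q .$$
Here $R\sim\chi_m$, $Z_0\sim N(0,1)$ and $Q\sim\chi^2_{m-1}$ are independent.

We have $\mathbb E(R-\sqrt m)^2\le2$, and hence $\mathbb E|A^{*2}-\tau^2m|\le C(1+\tau\sqrt m)$. Recall that $\chi_k^2$ is within $Ck^{-1/2}$ of $N(k,2k)$. Comparing the two approximating normal laws, we find that the conditional law of $\|\xi\|^2$ given $(A^*,R)$ is on average within $C(\tau+m^{-1/2})$ of $\chi^2_m$. The conditional law $N(\tau R,1-\tau^2)$ of $A^*$ given $R$ is on average within $C\tau$ of $N(\tau\sqrt m,1)$. So $S(w^*)$ is also within $C(\eta+m^{-1/2})$ of $\Pi$. Lemma 1 completes the proof. ∎

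**Lemma 3.** *Under the conditions of Theorem 2, the pilot in Algorithm 1 satisfies $\sup_{\Theta_n}\Pr(\|b-\beta^*\|_\Sigma>\delta)\to0$.*

*Proof.* Write $\zeta_i=\varepsilon_{2i}-\varepsilon_{2i-1}$ and $\mathbf z_i=\mathbf x_{2i}-\mathbf x_{2i-1}$. For $h\in\mathbb R^p$, let
$$Q(h)=\frac1N\sum_{i=1}^N\big(|\zeta_i-\mathbf z_i^{\mathrm T}h|-|\zeta_i|\big).$$

Choose $R$ with $F([-R,R])\ge1/2$. For $0<u\le1$, split $[-R,R]$ into at most $(2R+1)/u$ intervals of length at most $u$. The Cauchy–Schwarz inequality gives $\Pr(|\zeta_i|\le u)\ge u/(8R+4)$. By symmetry of $\zeta_i$,
$$\mathbb E(|\zeta_i-x|-|\zeta_i|)=\int_0^{|x|}\Pr(|\zeta_i|\le u)\,du\ge\frac{\min(x^2,1)}{16R+8}.$$
Hence $\mathbb EQ(h)\ge c_F\|h\|_\Sigma^2$ for $\|h\|_\Sigma\le1$, with a constant $c_F\in(0,1]$.

Let $B=\{h:\|h\|_\Sigma\le\delta,\ \|h\|_1\le\sqrt s\}$ and $Y=\sup_B|Q-\mathbb EQ|$. Symmetrization and contraction [24] give
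$$\mathbb EY\le4N^{-1/2}\,\mathbb E\sup_{h\in B}|\langle g,h\rangle|,\qquad g\sim N(0,2\Sigma).$$
Take $u=2\sqrt{\log(ep/s)}$. Then $|\langle g,h\rangle|\le u\|h\|_1+\|(|g|-u)_+\|\,\|h\|$ and $\mathbb E\|(|g|-u)_+\|^2\le2pe^{-u^2/4}\le s$. Therefore $\mathbb EY=O\big(\sqrt{s\log(ep/s)/N}\big)=O(\delta^3)$.

Put $\lambda=\delta^2/\sqrt s$. On the boundary of $B$,
$$\begin{aligned}Q(h)+\lambda(\|\beta^*+h\|_1-\|\beta^*\|_1)&\ge c_F\|h\|^2_\Sigma+\lambda\|h\|_1-2\lambda\sqrt s\,\|h\|-Y\\&\ge c_F\delta^2-2\delta^3/\sqrt\kappa-Y .\end{aligned}$$
This is positive with probability tending to one. The left side is convex and vanishes at zero, so all its minimizers then lie in $B$. ∎

***Proof of Theorem 2.*** All statements below are uniform over $\Theta_n$. Note that $\delta\to0$, $N=o(n)$ and $N\ge\delta^{-6}$.

We first show that
$$\liminf_{H\to\infty}\ \sup_{\psi\in\Psi_H}\mathbb E\{2\psi'(\varepsilon)-\psi(\varepsilon)^2\}\ge\mathcal I(F). \tag{6}$$
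Given $g\in C_c^1$, take $w_k=g((k+1)/H^3)-g(k/H^3)$. For large $H$, the resulting $\psi$ lies in $\Psi_H$. It differs from $\int g'(x)\Phi(H(z-x))\,dx$ by at most $\|g'\|_1/H^2$, and the derivatives differ by at most $\|g'\|_1/H$. That integral is the convolution of $g$ with the $N(0,H^{-2})$ density. Hence $\psi\to g$ and $\psi'\to g'$ uniformly, and (6) follows from (2).

Every $\psi\in\Psi_H$ satisfies $|\psi|\le H$, $|\psi'|\le H^2$ and $|\psi''|\le H^3$. Each of $\psi,\psi^2,\psi'$ has Lipschitz constant at most $2H^3$ and variation at most $2H^2$. Consider the average of any of these functions over the residuals in step 2, or over the errors of the last $m$ observations. By Lemma 3 and the Dvoretzky–Kiefer–Wolfowitz inequality, it differs from the expectation under $F$ by
$$O_P(H^3\delta+H^2N^{-1/2})=o_P(1/H), \tag{7}$$
uniformly over $\Psi_H$.

Let $\nu$ and $c$ be the quantities of Theorem 1 for $\hat\psi$ and the last $m$ errors. Let $\nu_0$ be the analogue of $\nu$ for $\hat\psi_0$. Fix $0<J<\mathcal I(F)$. By (6) and (7), $2c-\nu_0^2\ge J$ with probability tending to one. On this event,
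$$c\ge J/2,\qquad\nu_0^2/c^2\le(2c-J)/c^2\le1/J .$$
Since $\nu\le\nu_0+1/H$, we obtain $\nu/c\le J^{-1/2}+o_P(1)$.

If $\mathcal I(F)<\infty$, integration by parts and the Cauchy–Schwarz inequality give $(\int\hat\psi'\,dF)^2\le\mathcal I(F)\int\hat\psi^2\,dF$. By (7), $c\le\mathcal I(F)^{1/2}\nu+o_P(1)$. As $J$ is arbitrary, $\nu/c\to\mathcal I(F)^{-1/2}$ in probability, whether $\mathcal I(F)$ is finite or not.

By (7) and the choice of sign in step 2, $\nu\ge|m^{-1}\sum_i\hat\psi(\varepsilon_i)|\ge1/(2H)$ with probability tending to one. Hence, with probability tending to one,
$$\eta\le\frac{2\delta}{J}(2H^5+H^3)\to0 .$$

Now condition on the first $3N$ observations and the last $m$ errors, and apply Theorem 1. Outside an event of vanishing probability, the conditional law of the output is within $o(1)$ of $G^m_{\theta,\sigma}$, with $|\sigma-\mathcal I(F)^{-1/2}|\le e_n$ for some $e_n\to0$. Let $\pi_{n,\theta}$ be the law of $\sigma$ given the complement of that event, and integrate. ∎

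Write $\mathrm{MI}$ for mutual information, and let $F_u=F*N(0,u)$.

**Lemma 4.** *Let $\mathcal I=\mathcal I(F)<\infty$, and let $\varepsilon\sim F$ and $Z\sim N(0,1)$ be independent. For $t>0$,*
$$\mathrm{MI}(Z;\varepsilon+tZ)\le K(t):=\frac12\int_0^{t^2}\mathcal I(F_u)\,du\le\frac12\log(1+t^2\mathcal I).$$
*The last inequality is strict unless $F$ is normal.*

*Proof.* These are forms of de Bruijn's identity and Stam's inequality [25]. We give an argument that needs no moments.

The Gaussian logarithmic Sobolev inequality, applied to the posterior law of $Z$, gives $\mathrm{MI}(Z;\varepsilon+tZ)\le t^2\mathcal I(F)/2$. Split $tZ$ into $k$ independent normal summands of equal variance, and use this bound in each term of the chain rule. We get
$$\mathrm{MI}(Z;\varepsilon+tZ)\le\frac{t^2}{2k}\sum_{j=0}^{k-1}\mathcal I(F_{jt^2/k}).$$
The function $u\mapsto\mathcal I(F_u)$ is bounded and nonincreasing, so the right side tends to $K(t)$.

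Let $\ell$ and $\ell_u$ be the scores of $F$ and $F_u$, and let $Y=\varepsilon+\sqrt uZ$. Then $\ell_u(Y)=\mathbb E[\ell(\varepsilon)\mid Y]=\mathbb E[Z/\sqrt u\mid Y]$. Hence
$$\ell_u(Y)=\mathbb E\Big[\frac{\ell(\varepsilon)+\mathcal I\sqrt u\,Z}{1+u\mathcal I}\ \Big|\ Y\Big].$$
Jensen's inequality gives $\mathcal I(F_u)\le\mathcal I/(1+u\mathcal I)$. Equality for some $u>0$ forces $\ell_u(Y)$ to equal the fraction almost surely. Then $\ell_u$ is affine, so $F_u$ is normal, and so is $F$. Integrating over $u$ finishes the proof. ∎

***Proof of Theorem 3.*** Take $\Sigma=\mathbf I_p$ throughout.

(a) Consider testing $\beta^*=0$ against $\beta^*=(n^{-1/2},0,\dots,0)$. By local asymptotic normality [26, Chapters 7 and 15], the smallest sum of the two error probabilities tends to $2\Phi(-\mathcal I(F)^{1/2}/2)$. After Gaussianization, compare the LS coefficient of the first covariate alone with $n^{-1/2}/2$. The sum of the error probabilities of this test tends to $2\Phi(-1/(2\sigma_0))$. Hence $1/\sigma_0\le\mathcal I(F)^{1/2}$.

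(b) Sufficiency is Theorem 2. For necessity, we build a sparse superposition code [27] that can be decoded under normal errors but not under $F$. Pass to a subsequence on which $s\log(ep/s)\ge2Rn$ for a constant $R>0$. Suppose that a Gaussianization at $\sigma_0^2=1/\mathcal I(F)$ exists.

Let $k\le s$ be the least positive integer with $k\log(ep/k)\ge2Rn$. By minimality, $k\le2Rn+1$, so $p/k\to\infty$. Minimality then gives $k=o(n)$. Put $q=\lfloor e^{Rn/k}\rfloor$. Then $k\log q=(R+o(1))n$, and $kq\le p$ for large $n$. By Lemma 4 and continuity, we can choose $t$ such that
$$K(t)<R<R':=\tfrac12\log(1+t^2/\sigma_0^2).$$

Take $k$ disjoint blocks of $q$ coordinates. A codeword is a vector with exactly one entry $t/\sqrt k$ in each block and zeros elsewhere. Let $\beta^*$ be uniform over the $q^k$ codewords. Each $\mathbf x_i^{\mathrm T}\beta^*$ is $N(0,t^2)$, so under $F$
$$\mathrm{MI}(\beta^*;\mathbf X,\mathbf y)\le\mathrm{MI}(\mathbf X\beta^*;\mathbf y)\le nK(t). \tag{8}$$

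Now consider $G^m_{\theta,\sigma}$ with $\sigma=\sigma_0+o(1)$. Fix $\alpha_0\in(0,1)$ and $0<\gamma<\min\{1,\alpha_0(R'-R)\}$. Output any codeword $\beta$ with $\|\mathbf y-\mathbf X\beta\|^2\le(1+\gamma)m\sigma_0^2$. The true codeword passes this test with probability tending to one.

For a set $T$ of $\alpha k$ blocks, let $\beta_{[T]}$ be $\beta$ with all other blocks set to zero. Let $w_T=\varepsilon+\mathbf X\beta^*_{[T]}$, which is $N(0,(\sigma^2+\alpha t^2)\mathbf I_m)$. Since $2^k=e^{o(n)}$, with probability tending to one all $T$ satisfy
$$\|w_T\|^2\ge(1-\gamma)m(\sigma^2+\alpha t^2). \tag{9}$$

Suppose that $\beta$ differs from $\beta^*$ exactly on $T$. Then $\mathbf y-\mathbf X\beta=w_T-\mathbf X\beta_{[T]}$, and the two terms are independent. Given $\mathbf X\beta_{[T]}$, passing the test confines $w_T$ to a ball of volume at most $\{2\pi e(1+\gamma)\sigma_0^2\}^{m/2}$. Multiply this volume by the largest value of the density of $w_T$ on (9). The probability that (9) holds and $\beta$ passes is thus at most
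$$\exp\Big[-\frac m2\Big\{\log\frac{\sigma^2+\alpha t^2}{(1+\gamma)\sigma_0^2}-\gamma\Big\}\Big]\le\exp[-n\{\alpha R'-\gamma-o(1)\}],$$
by concavity of the logarithm.

There are at most $2^k$ sets $T$, and at most $q^{\alpha k}$ codewords for each. By the choice of $\gamma$, with probability tending to one the decoder errs on fewer than $\alpha_0k$ blocks. Composing it with the Gaussianization gives a decoder with the same property under $F$. At most $2^kq^{\alpha_0k}$ codewords lie within $\alpha_0k$ blocks of a given one. Fano's inequality therefore gives
$$\mathrm{MI}(\beta^*;\mathbf X,\mathbf y)\ge\{(1-\alpha_0)R-o(1)\}n .$$
For small $\alpha_0$, this contradicts (8). ∎

***Proof of Theorem 4.*** Suppose that such maps exist, with output $\tilde{\mathbf y}$. The score $\ell=-f'/f$ is bounded by a constant $B$. Choose $a>B\sigma_0^2$, and put
$$g(z)=\operatorname{sgn}(z)1\{|z|>a\},\qquad\mu=\frac{2\phi(a/\sigma_0)}{\sigma_0},\qquad q=2\Phi(-a/\sigma_0).$$
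Mills' inequality gives $\mu/q\ge a/\sigma_0^2>B$. We shall derive the contradiction $\mu\le Bq$. Define
$$S_j=n^{-1/2}\sum_{i\le m}x_{ij}g(\tilde y_i),\qquad\Lambda_j=n^{-1/2}\sum_{i\le n}x_{ij}\ell(y_i).$$
Let $\operatorname{av}$ denote the average over $j=1,\dots,n$. Since $\mathbf X\mathbf X^{\mathrm T}=n\mathbf I_n$,
$$\operatorname{av}S_j^2\le1,\qquad\operatorname{av}S_j\Lambda_j\le\frac Bn\sum_{i\le m}|g(\tilde y_i)|. \tag{10}$$

Fix $h\in(0,1]$. Let $\mathbb E_0$ refer to $\beta^*=0$, and let $\mathbb E_j$ refer to the vector whose only nonzero entry is $\beta_j^*=h/\sqrt n$. The likelihood ratio is $L_j=\prod_i(1+U_{ij})$, where $U_{ij}=f(y_i-hx_{ij}/\sqrt n)/f(y_i)-1$. Under $\mathbb E_0$, these variables are independent over $i$, centered, and bounded by $2Bh/\sqrt n$ for large $n$. Hence
$$\mathbb E_0\Big(L_j-1-\sum_iU_{ij}\Big)^2\le e^{4B^2h^2}-1-4B^2h^2 .$$
By dominated convergence, $\sum_iU_{ij}-h\Lambda_j\to0$ in $L^2$, uniformly in $j$. Thus
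$$\mathbb E_0|L_j-1-h\Lambda_j|\le C_Bh^2+o(1). \tag{11}$$

Let $[x]_M$ denote $x$ truncated to $[-M,M]$. The assumed approximation and the central limit theorem give, uniformly in $j$,
$$\mathbb E_0\{[S_j]_M(L_j-1)\}=\mathbb E_j[S_j]_M-\mathbb E_0[S_j]_M\to\mathbb E[h\mu+\sqrt qZ]_M,$$
where $Z\sim N(0,1)$.

The statistics $n^{-1}\sum_i|g(\tilde y_i)|$ and $\operatorname{av}(S_j-[S_j]_M)^2$ are bounded by one. Up to $o(1)$, their null expectations may therefore be computed under normal errors. The first tends to $q$. The second is at most $3/M^2+o(1)$, because $S_j$ has fourth moment at most 3 in the normal model. Using (10), (11) and $\mathbb E_0\Lambda_j^2\le B^2$, we obtain
$$\mathbb E[h\mu+\sqrt qZ]_M\le hBq+\sqrt3\,hB/M+C_BMh^2 .$$
Divide by $h$, let $h\to0$, and then let $M\to\infty$. This gives $\mu\le Bq$. ∎

***Proof of Proposition 1.*** Use the decomposition (4). Under errors $F_k$, a pair $(\xi_i,r_i)$ has density $P_k=\phi(\xi)f_k(r-t\xi)$. Let $Q_k=\phi(\xi-t\ell_k(r))f_k(r)$. Since $\ell_k$ is Lipschitz,
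$$|\log(P_k/Q_k)|\le Ct^2\{\xi^2+\ell_k(r)^2\}.$$
The expression in braces has a bounded second moment under both laws. The inequality $(\sqrt P-\sqrt Q)^2\le(P+Q)\log^2(P/Q)/4$ shows that their squared Hellinger distance is $O(t^4)$. We may therefore replace $P_k^{\otimes m}$ by $Q_k^{\otimes m}$ at a cost of $C\sqrt m\,t^2$.

Draw an independent $\mathbf r'\sim F_2^{\otimes m}$. Choose an orthogonal matrix $\mathbf O$, as a function of $(\mathbf r,\mathbf r')$, that takes the direction of $\ell_1(\mathbf r)$ to that of $\ell_2(\mathbf r')$. If either vector vanishes, take the identity. Output $(\mathbf O\mathbf X,\mathbf O\mathbf Xb+\mathbf r')$.

Under $Q_1^{\otimes m}$ and given $(\mathbf r,\mathbf r')$, the vector $\mathbf O\xi$ is $N(t\mathbf O\ell_1(\mathbf r),\mathbf I_m)$. The matrix $\mathbf O\mathbf X^\perp$ is independent of it and has the law of $\mathbf X^\perp$. Under $Q_2^{\otimes m}$, the corresponding conditional mean is $t\ell_2(\mathbf r')$. The two means are at distance $t\,\big|\|\ell_1(\mathbf r)\|-\|\ell_2(\mathbf r')\|\big|$. By the fourth moment condition, both norms differ from $\sqrt{m\mathcal I(F_1)}$ by $O(1)$ in expectation. This step therefore costs at most $Ct$. ∎

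***Proof of Theorem 5.*** Residual sums of squares are rotation invariant. By Corollary 1, it suffices to work under $G^m_{\theta,\sigma}$, uniformly over $\sigma$ with $\kappa m\beta_{\min}^2\ge(2+\gamma')\sigma^2\log p$ for some fixed $\gamma'>\gamma$. Rescale so that $\sigma=1$, and call the error vector $Z$. Write $\mathbf X=\sqrt\kappa\,\mathbf G+\mathbf X'$, where $\mathbf G$ has i.i.d. standard normal entries and is independent of $\mathbf X'$.

Fix $T\subset\mathscr A$ with $|T|=k$, and let $u_k=(2+\gamma')k\log p/m=o(1)$. Since $u_k\le\kappa\|\beta_T^*\|^2$, we can split $\sqrt\kappa\,\mathbf G_T\beta^*_T$ into independent normal vectors $v$ and $v'$ with $v\sim N(0,u_k\mathbf I_m)$. Then
$$\mathbf y=\mathbf X_{\mathscr A\setminus T}\beta^*_{\mathscr A\setminus T}+\mu+Z+v,\qquad\mu=\mathbf X_T'\beta_T^*+v',$$
and $(Z,v)$ is independent of $(\mu,\mathbf X_{T^c})$.

Let $\mathbf P$ project onto the orthogonal complement of the columns in $\mathscr A\setminus T$. We have $\mathrm{RSS}(\mathscr A)\le\|\mathbf PZ\|^2\le\|Z\|^2$, and both outer terms are $m(1+o_P(1))$.

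Consider a model $A$ with $|A|\le s$, $\mathscr A\setminus A=T$ and $|A\setminus\mathscr A|=l$. Adding $\mu$ as a regressor can only reduce the residual sum of squares. Hence
$$\mathrm{RSS}(A)\ge\|\mathbf PZ\|^2+\|\mathbf Pv\|^2+2\langle\mathbf PZ,v\rangle-Q_A,$$
where $Q_A/(1+u_k)$ is stochastically at most $\chi^2_{l+1}$.

There are at most $n^k=p^{o(k)}$ sets $T$ of size $k$, and at most $p^l$ models $A$ for each. Fix $\omega>0$. Normal and chi-square tail bounds and a union bound show that, with probability tending to one,
$$\|\mathbf Pv\|^2+2\langle\mathbf PZ,v\rangle\ge(2+\gamma'-\omega)k\log p,\qquad Q_A\le\{(2+\omega)l+\omega k\}\log p$$
for all $A\ne\mathscr A$ simultaneously. Both right sides are $o(m)$. Taking logarithms and adding the penalty, we get
$$\frac{\mathrm{BIC}(A)-\mathrm{BIC}(\mathscr A)}{\log p}\ge(\gamma'-\gamma-2\omega)k+(\gamma-\omega)l-o_P(1)(k+l),$$
where the $o_P(1)$ term does not depend on $A$. For small $\omega$, the right side is positive for all $A\ne\mathscr A$ with probability tending to one.

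For the converse, let the position of the nonzero entry be uniform. As in (8), Lemma 4 bounds its mutual information with the data by $n\beta_{\min}^2\mathcal I(F)/2$. For large $n$, this is at most $(1-\omega)\log p$ for some $\omega>0$. Fano's inequality keeps the error probability away from zero. ∎
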